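# Untied NAIS-Nets: A Sharp Stability Threshold with a Doubly Exponential Window

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the fully connected reprojection of NAIS-Net keeps a residual block stable if every layer has its own weights. The reprojection confines the spectrum of each state matrix to an interval of length $\delta<1$ centred at $-1/2$. For $\tanh$ units, we prove that trajectories are bounded at every width if and only if $\delta\le 1/\sqrt2$. Below this value the block is input-to-state stable, with a gain independent of the width and a processing depth linear in the size of the initial state. Above it, two neurons can need exponential depth. At a fixed width $n$, boundedness survives slightly past the threshold, and the excess is *doubly exponentially small*, $2^{-2^{\Theta(n)}}$. For ReLU units, and for Lipschitz bounds that are uniform in depth, the threshold is $1/\sqrt n$. These results correct the published stability claim for untied NAIS-Nets.

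## 1 Introduction

The NAIS-Net of Ciccone, Gallieri, Masci, Osendorfer and Gomez [4] is a residual block whose input is fed to every layer. Its fully connected version uses a state matrix $A=-R^TR-\epsilon I$. During training, a reprojection enforces $\|R^TR\|_F\le\delta=1-2\epsilon$, and a small $\epsilon$ is recommended. The architecture shares its weights across layers, but Appendix B of [4] states that stability persists for *untied* weights, provided each layer is reprojected.

The proof of that statement chooses a norm in which a given Jacobian contracts, and then uses one norm for all Jacobians. Such a norm need not exist. Section 5 gives three reprojected $3\times3$ matrices which, applied in turn, send the state to infinity. This raises a quantitative question: **for which $\epsilon$, and at which widths, is it safe to untie the weights?**

One might expect the safe range of $\delta$ to vanish in wide networks. We show that it does for ReLU, and also for any argument based on contraction or on a common quadratic Lyapunov function. For $\tanh$, however, trajectories are bounded at all widths exactly when

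$$\epsilon\ \ge\ \epsilon_*=\frac{2-\sqrt2}{4}\approx0.1464 .$$

Equivalently, the largest permitted condition number of a layer must be at most $3+2\sqrt2$.

Our main result describes how this limit is approached. If $\epsilon=\epsilon_*-\eta$, then the smallest width at which a block can diverge is $\Theta(\log\log(1/\eta))$ as $\eta\to0$. The lower bound comes from a Lyapunov norm with a hierarchy of flat faces. The upper bound comes from making the neurons act as a charge pump, in which each additional capacitor essentially squares the gain.

Section 2 reviews related work and Section 3 states the results. Section 4 turns them into a rule for choosing $\epsilon$, and Section 5 gives explicit examples. All proofs are in the supplementary material.

## 2 Background and Related Work

Switching among stable systems can produce an unstable one [11]. Accordingly, the eigenvalue analysis of residual networks by Haber and Ruthotto [7] asks for slowly varying weights. Untied residual networks can be made nonexpansive by placing a second, matched matrix outside the activation [2, 13], but NAIS-Net has no such matrix.

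For a given recurrent architecture, the usual certificates are quadratic or diagonal Lyapunov functions [10, 14] and contraction in a possibly non-Euclidean norm [8]. Theorem 3 and Proposition 1 below show that neither quadratic nor contraction certificates can cover all reprojected layers beyond $\delta\approx n^{-1/2}$. We use a dissipation inequality in the sense of Willems [16], with a separable storage function of cubic growth. Separable Lyapunov functions are classical [10], and $\ell^p$ potentials are familiar from the analysis of perceptrons [6].

A saturated $\tanh$ layer resembles a step of sign gradient descent. Karimireddy et al. [9, Counterexample 3] give two quadratics in the plane on which that method stalls, and Theorem 1(b) adapts their example. The convergence theory of Safaryan and Richtárik [15] assumes that each sign is correct with probability above one half. Here the layers are arbitrary and only their conditioning is constrained.

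The finite-width analysis borrows from two other areas. Its boundedness half is related to the perceptron cycling theorem [1, 3] and to the convex sets with prescribed normals of Dupuis and Ishii [5]. From this work we take the idea of treating the subspaces spanned by the possible moves in order of dimension. Its divergence half starts from the series-parallel charge pump. Two-phase pumps have gains bounded by Fibonacci numbers [12], whereas ours has many phases and very unequal capacitances. To our knowledge, neither the width-free bound of Theorem 1(a) nor the law of Theorem 2 has appeared before.

## 3 NAIS-Nets with Untied Weights

**The untied block.** For a step $h\in(0,1]$ and a state $x(k)\in\mathbb R^n$, the block is

$$x(k+1)=x(k)+h\,\sigma\big(A(k)x(k)+v(k)\big),\qquad v(k)=B(k)u+b(k).\tag{1}$$

The activation $\sigma$ acts element-wise. We call $v$ the *forcing* and always assume that $\mu=\sup_k\|v(k)\|_2$ is finite. Fix $\epsilon\in(0,\frac12)$ and $\delta=1-2\epsilon$. Every block considered satisfies the following condition, which Algorithm 1 of [4] enforces.

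**Condition 1.** Each $A(k)$ is *admissible*: it has the form $-R^TR-\epsilon I$ with $\|R^TR\|_F\le\delta$, where $R$ may depend on $k$.

**Stability analysis.** The first result locates the transition from linear to exponential processing depth.

**Theorem 1** (Width-free stability). Let $\sigma=\tanh$ and $\Delta=2^{-1/2}-\delta$.

(a) If $\Delta>0$, then at every width, every trajectory with $\|x(0)\|_2\le r$ satisfies

$$\|x(k)\|_3\le\max\Big\{\,r\min\big(1,\,e^{(r-h\Delta k)/4}\big),\ \frac{9\mu}{\Delta}\Big\}\qquad\text{for all }k\ge0 .$$

(b) If $\Delta<0$ and $n\ge2$, there is an unforced block with weights of period two and the following property. For every large $r$, some trajectory with $\|x(0)\|_2=r$ satisfies $\|x(k)-x(0)\|_\infty\le6$ for all $k\le e^{|\Delta|r/2}$.

In case (a), an unforced block reaches tolerance $\eta<r$ once $k\ge(r+4\log(r/\eta))/(h\Delta)$. Linear dependence on $r$ is unavoidable, because a coordinate moves by less than $h$ in each layer.

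The slow trajectories in (b) do not show divergence. Let $\delta_n$ be the supremum of the $\delta\in(0,1)$ for which all trajectories of all $\tanh$ blocks of width $n$ are bounded.

**Theorem 2** (The finite-width window). There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$ and $h\in(0,1]$,

$$2^{-2^{c_1n}}\ \le\ \delta_n-\frac1{\sqrt2}\ \le\ 2^{-2^{c_2n}} .$$

More precisely:

(a) If $\delta\le2^{-1/2}+2^{-2^{c_1n}}$, then $\|x(k)\|_3\le\max\{2\|x(0)\|_3,\ K_n(1+\mu)\}$ for all $k$, where $K_n$ depends only on $n$.

(b) If $2^{-1/2}+2^{-2^{c_2n}}\le\delta<1$, there is a block with $x(0)=0$, forced in only finitely many layers, for which $\liminf_k\|x(k)\|_2/k>0$.

The following informal picture explains the constant. Far from the origin, every neuron moves at almost full speed. A layer can drive a set of neurons outwards when that set carries less than a fraction $\delta^2$ of $\|x\|_2^2$, while the other neurons move inwards. To first order, the change in $\sum_i|x_i|^3$ is proportional to the squared mass moving outwards minus the squared mass moving inwards. It can be positive only when $\delta^2>\frac12$. Theorem 2 measures how many neurons are needed to turn a tiny surplus into sustained growth.

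**ReLU units and derivatives.** Bounds on the difference of two trajectories have a much smaller threshold.

**Theorem 3** (Lipschitz threshold). Let $\sigma$ be $\tanh$ or ReLU.

(a) If $\delta\sqrt n<1$, two trajectories with the same $A(k)$ and forcings $v,\bar v$ satisfy

$$\|x(k)-\bar x(k)\|_\infty\le\max\Big\{\|x(0)-\bar x(0)\|_\infty,\ \frac{2\sup_j\|v(j)-\bar v(j)\|_\infty}{1-\delta\sqrt n}\Big\}.$$

(b) If $\delta\sqrt n>1$, there is a block with $x(0)=0$, scalar input $u$, and bounded $B(k),b(k)$ that behaves as follows. For ReLU, $\|x(k)\|_1$ grows exponentially for every $u>0$. For $\tanh$, at $u=0$ the state is bounded but $\|\partial x(k)/\partial u\|_1$ grows exponentially.

**Proposition 1** (No quadratic certificate). If $\delta\sqrt{n-1}>1$, no positive definite quadratic form is nonincreasing along all unforced $\tanh$ trajectories.

For $n\ge3$, the worst-case behaviour is therefore as follows.

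| Range of $\delta$ | $\tanh$ | ReLU |
|---|---|---|
| $(0,\ n^{-1/2})$ | uniformly Lipschitz, linear depth | uniformly Lipschitz |
| $(n^{-1/2},\ 2^{-1/2})$ | bounded, linear depth, exploding derivatives | exponential growth |
| $(2^{-1/2},\ \delta_n)$ | bounded, at least exponential depth | exponential growth |
| $(\delta_n,\ 1)$ | unbounded | exponential growth |

## 4 Implementation

**Fully connected blocks.** For untied $\tanh$ layers, it suffices to run the existing reprojection with $\epsilon>\epsilon_*$. For example, $\epsilon=\frac14$ gives a gain below $44$ in Theorem 1(a), at every width and depth. For ReLU, or when derivatives must be bounded uniformly in depth, one should take $\epsilon>\frac12(1-n^{-1/2})$.

**Convolutional blocks.** The convolutional reprojection of [4] bounds all Jacobians in the same $\ell^\infty$ norm, so the difficulty studied here does not arise for it. Our results also give an alternative. Part (a) of each theorem uses only $\|I+2A(k)\|_2\le\delta$, and symmetry plays no role. One may therefore take $A(k)=-\frac12(I+E(k))$, where $E(k)$ is any convolution of spectral norm at most $\delta<2^{-1/2}$. The constants in Theorem 1(a) are then independent of the image size and the number of channels.

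## 5 Examples

**Three neurons.** Take $\epsilon=0.05$, $\delta=0.9$, $g=(4,-1,-1)^T$ and

$$A(0)=-\frac{I+gg^T}{20}=-\frac1{20}\begin{pmatrix}17&-4&-4\\-4&2&1\\-4&1&2\end{pmatrix}.$$

This matrix is admissible, since $\|gg^T/20\|_F=0.9$. Obtain $A(k)$ by shifting the coordinates cyclically $k$ times. By Theorem 2 of [4], every layer meets the Jacobian condition of that paper.

With $\mathbf 1$ the all-ones vector, $A(0)\mathbf 1=\frac1{20}(-9,1,1)^T$. Near a large multiple of $\mathbf 1$, each neuron thus takes two steps outwards for every step inwards. By Lemma 4, the unforced $\tanh$ trajectory from $a\mathbf 1$, with $a$ large, is $(a+hk/3)\mathbf 1+O(1)$. This contradicts the $\tanh$ part of the untied stability theorem in [4], and Theorem 3(b) contradicts its ReLU part.

**Moderate widths.** The construction behind Theorem 2(b) has a large constant overhead in width. At ordinary widths, periodic weights give a better bound.

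**Proposition 2.** If $n\ge3$ is odd and $\delta^2>\frac12+\frac1{2n}$, some unforced $\tanh$ block of width $n$ and period $n$ has an unbounded trajectory.

For instance, at every width $n\ge65$, divergence is possible for $\epsilon\le0.143$ and impossible for $\epsilon\ge0.147$.

## 6 Conclusions

Layer-wise reprojection keeps untied $\tanh$ blocks bounded at all widths exactly when $\delta\le1/\sqrt2$. A finite width extends this range by a doubly exponentially small amount. For $n^{-1/2}<\delta<2^{-1/2}$, the block is input-to-state stable although its derivatives can explode.

These are worst-case statements, and they do not say which weights training will find. We have not determined the best constants $c_1,c_2$, or the processing depth at exactly $\delta=1/\sqrt2$.

---

# Supplementary Material

## A Basic Definitions

For a vector $x$, the symbol $x^2$ denotes its element-wise square. A *sign vector* has all entries in $\{\pm1\}$. We write $x^+$ for the successor of a state $x$. We often use the bound $1-\tanh a\le2e^{-2a}$.

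**Lemma 1** (What one layer can do). Every admissible $A$ satisfies $\|A\|_2\le1$ and $\|I+2A\|_2\le\delta$. Conversely, if $\|2y-x\|_2\le\delta\|x\|_2$, then $y=-Ax$ for some admissible $A$.

*Proof.* The matrix $-A$ is symmetric with spectrum in $[\epsilon,1-\epsilon]$, which gives the first claim.

For the converse, put $g=y-\epsilon x$. Since $2y-x=2g-\delta x$, the hypothesis reads $\|g\|_2^2\le\delta\langle g,x\rangle$. If $g=0$, take $R=0$. Otherwise take the standard rank-one secant matrix $R^TR=gg^T/\langle g,x\rangle$. It maps $x$ to $g$ and has Frobenius norm at most $\delta$. ∎

With $y=-A(k)x-v(k)$, every $\tanh$ step therefore satisfies

$$x^+=x-h\tanh y,\qquad\|2y-x\|_2\le\delta\|x\|_2+2\mu .\tag{2}$$

We will also use three observations.

- By Lemma 1, the set of possible trajectories grows with $\delta$.
- A block can be widened by padding $R$ and $v$ with zeros. Added coordinates that start at zero stay there.
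- A $\tanh$ block can be steered from $0$ to any state in finitely many layers, because the forcing can produce any increment in $(-h,h)^n$.

## B Stability Proofs

### B.1 A cubic storage function

Let $G(x)=x^2+|x|^3/6$ for real $x$.

**Lemma 2** (Scalar dissipation inequality). For all real $x,y$ and all $h\in(0,1]$,

$$G(x-h\tanh y)-G(x)\le h\big[(2y-x)^2-\tfrac12x^2\big].$$

*Proof.* By convexity of $G$ it suffices to treat $h=1$, and by symmetry we may assume $x\ge0$. Put $t=\tanh y$. The second derivative of $|x|^3$ is $6$-Lipschitz, so

$$|x-t|^3\le x^3-3x^2t+3xt^2+|t|^3 .$$

The right side of the claim minus the left side is therefore at least

$$F(x)=\frac{1+t}2\,x^2-\Big(4y-2t+\frac{t^2}2\Big)x+\Big(4y^2-t^2-\frac{|t|^3}6\Big).$$

If $y\le0$, all three coefficients of $F$ are nonnegative, because $|t|\le\min(|y|,1)$.

If $y>0$, the discriminant of $F$ is

$$D=8(1-t)y^2-(16-4t)ty+t^2\Big(6+\frac t3+\frac{7t^2}{12}\Big).$$

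From $y\le\sinh y\cosh y=t/(1-t^2)$ we get $(1-t)y\le t/(1+t)\le t(1-t/2)$. Hence $D\le-8ty+7t^2<0$. In both cases $F(x)\ge0$. ∎

*Proof of Theorem 1(a).* Let $V(x)=\sum_iG(x_i)=\|x\|_2^2+\|x\|_3^3/6$, and define $\ell\ge0$ by $G(\ell)=V(x)$. Since $\|x\|_3\le\|x\|_2$, we have $\|x\|_3\le\ell\le\|x\|_2$. There are two kinds of step.

If $\|x\|_2<4\mu/\Delta$, then (2) gives $\|y\|_2\le\|x\|_2+\mu$. Thus $\ell^+\le\|x^+\|_2\le2\|x\|_2+\mu\le9\mu/\Delta$.

If $\|x\|_2\ge4\mu/\Delta$, then $\|2y-x\|_2\le(2^{-1/2}-\Delta/2)\|x\|_2$. Summing Lemma 2 over the coordinates gives

$$G(\ell^+)-G(\ell)\le-h\Big(\frac\Delta{\sqrt2}-\frac{\Delta^2}4\Big)\|x\|_2^2\le-\frac{h\Delta}2\,\ell^2 .$$

Since $G$ is convex and $G'(\ell)=\ell(4+\ell)/2$, it follows that

$$\ell^+\le\ell-h\Delta\,\frac{\ell}{4+\ell}.\tag{3}$$

Now suppose $\ell(k)>9\mu/\Delta$. By backward induction, all earlier steps are of the second kind, so $\ell(k)\le\ell(0)\le r$. The function $\Phi(\ell)=\ell+4\log\ell$ is concave with derivative $(4+\ell)/\ell$. By (3), it falls by at least $h\Delta$ in each of these steps. Hence $4\log\ell(k)\le r+4\log r-h\Delta k$, which completes the bound. ∎

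### B.2 A norm with flat faces

Above the threshold, $\|x\|_3$ can increase along directions that are almost tangent to its level set. We modify the norm so that those directions become exactly tangent. Set

$$K=600\,n^{2+n/2},\qquad\rho_n=1,\qquad\rho_j=\rho_{j+1}^4/K\quad(0\le j<n),\qquad\beta_j=\frac{\rho_j^4}{6n}.$$

Then $\rho_0=K^{-(4^n-1)/3}$ and $\beta_0<\dots<\beta_n\le\frac16$. Let $\nu(p)$ be the dimension of the span of the sign vectors orthogonal to $p$, and define

$$N(x)=\max_{\|p\|_{3/2}=1}\big(1+\beta_{\nu(p)}\big)\,|\langle p,x\rangle| .$$

The maximum exists because $\nu$ is upper semicontinuous. Both $\nu$ and $N$ are invariant under sign changes of coordinates. By duality, $\|x\|_3\le N(x)\le\frac76\|x\|_3$.

**Lemma 3** (Gap property). Let $z\ge0$ and $\|z\|_3=1$. There are a maximizer $p\ge0$ for $N(z)$ and a number $\rho\in[\rho_0,1]$ such that

1. $\|p-z^2\|_1\le\rho^2$;
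2. every sign vector $s$ with $\langle s,p\rangle\le11n\rho$ satisfies $\langle s,p\rangle\le0$.

*Proof.* Taking absolute values of the entries of a maximizer gives a maximizer $p\ge0$. Let $j=\nu(p)\le n-1$, $\rho=\rho_j$ and $a=\langle p,z\rangle$. Since $N(z)\ge1$, we have $1-\beta_j\le a\le1$. All entries of $p$ and $z$ lie in $[0,1]$, so

$$1-a=\sum_i\Big(\tfrac23p_i^{3/2}+\tfrac13z_i^3-p_iz_i\Big)=\tfrac13\sum_i(\sqrt{p_i}-z_i)^2(2\sqrt{p_i}+z_i)\ge\tfrac16\|p-z^2\|_2^2 .$$

Thus $\|p-z^2\|_1\le\sqrt{6n\beta_j}=\rho^2$, which is the first claim.

For the second, suppose $0<\langle s,p\rangle\le11n\rho$. Let $W$ be the span of the sign vectors orthogonal to $p$, and choose a basis of $W$ among them. Then $s\notin W$. Let $s^\perp$ be the component of $s$ orthogonal to $W$.

The number $\|s^\perp\|_2^2$ is the ratio of the Gram determinants of the basis with and without $s$. The numerator is a positive integer, and the denominator is at most $n^j$ by Hadamard's inequality. Hence $\|s^\perp\|_2\ge n^{-(n-1)/2}$.

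The vector $p'=p-\langle s,p\rangle s^\perp/\|s^\perp\|_2^2$ is orthogonal to both $W$ and $s$, so $\nu(p')\ge j+1$. Moreover,

$$\|p'-p\|_{3/2}\le n^{1/6}\|p'-p\|_2\le\zeta:=11\,n^{1+n/2}\rho .$$

Since $\beta_{j+1}=100\,n^{1+n/2}\rho$ and $\beta_j\le\rho$, we have $\beta_{j+1}-\beta_j\ge9\zeta$. In particular $\zeta\le1/54$ and $p'\ne0$. By Hölder's inequality,

$$\frac{\langle p',z\rangle}{\|p'\|_{3/2}}\ge\frac{a-\zeta}{1+\zeta}\ge a-2\zeta>0 .$$

The value of $p'/\|p'\|_{3/2}$ in the definition of $N(z)$ therefore exceeds that of $p$ by at least

$$(1+\beta_{j+1})(a-2\zeta)-(1+\beta_j)a\ge\tfrac92\zeta-4\zeta>0 .$$

This contradicts maximality. ∎

*Proof of Theorem 2(a).* Put $\theta=\rho_0^2/(8n)$. Since $\log_2(1/\theta)=O(4^nn\log 2n)$, we can choose $c_1$ so that $2^{-2^{c_1n}}\le\theta$ for all $n$. Assume $\delta\le2^{-1/2}+\theta$. It suffices to prove that

$$\Lambda:=\|x^+\|_3\ge16n^2\rho_0^{-4}(1+\mu)\quad\Longrightarrow\quad N(x^+)\le N(x).\tag{4}$$

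The theorem then follows by induction on $k$, with $K_n=32n^2\rho_0^{-4}$.

Relation (2) is invariant under sign changes of coordinates, so assume $x^+\ge0$. Let $z=x^+/\Lambda$ and $g=2y/\Lambda$, and take $p,\rho$ from Lemma 3. Since

$$N(x)\ge(1+\beta_{\nu(p)})\langle p,x\rangle=N(x^+)+h(1+\beta_{\nu(p)})\langle p,\tanh y\rangle ,$$

we only need to show $\langle p,\tanh y\rangle\ge0$.

By (2), together with $\|x^+-x\|_2\le\sqrt n$ and $1\le\|z\|_2\le\sqrt n$,

$$\|g-z\|_2\le\delta\|z\|_2+\frac{2(\sqrt n+\mu)}\Lambda\le(2^{-1/2}+2\theta)\|z\|_2 .$$

Squaring gives $\|g-z\|_2^2\le\frac12\|z\|_2^2+\rho^2$.

Let $m=\max(0,-\min_ig_i)$. For $t\ge0$, let $S_t=\{i:g_i\le t\}$, and let $s^t$ be $+1$ on $S_t$ and $-1$ elsewhere. For $i\in S_t$ we have $(g_i-z_i)^2\ge z_i^2-2t+g_i^2$. Also $\sum_{i\in S_t}g_i^2\ge m^2$. Hence

$$\sum_{i\in S_t}z_i^2\le\tfrac12\|z\|_2^2+\rho^2+2nt-m^2 .$$

Now $\langle s^t,z^2\rangle=2\sum_{i\in S_t}z_i^2-\|z\|_2^2$, so the first part of Lemma 3 gives

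$$\langle s^t,p\rangle\le3\rho^2+4nt-2m^2 .\tag{5}$$

*Case $m\le2\rho$.* Take $t=2\rho$. The right side of (5) is at most $11n\rho$, so $\langle s^t,p\rangle\le0$ by the second part of Lemma 3. We have $y_i\ge-\Lambda\rho$ on $S_t$ and $y_i>\Lambda\rho$ elsewhere. Since $p\ge0$,

$$\langle p,\tanh y\rangle\ge-\tanh(\Lambda\rho)\,\langle s^t,p\rangle\ge0 .$$

*Case $m>2\rho$.* Take $t=\rho^2/n$. Then (5) gives $\langle s^t,p\rangle\le-\rho^2$. For every $i$ we have $\tanh y_i\ge-s^t_i-2e^{-\Lambda t}$. Using $\|p\|_1\le n$,

$$\langle p,\tanh y\rangle\ge\rho^2-2ne^{-\Lambda\rho^2/n}\ge\rho^2-\frac{2n^2}{\Lambda\rho^2}\ge0 .$$

This proves (4). ∎

### B.3 Differences of trajectories

*Proof of Theorem 3(a).* Put $e=x-\bar x$ and $w=v-\bar v$. The activation is nondecreasing and $1$-Lipschitz, so for some $d_i\in[0,1]$,

$$e_i^+=e_i+hd_i(Ae+w)_i=\Big(1-\frac{hd_i}2\Big)e_i+\frac{hd_i}2\big((I+2A)e+2w\big)_i .$$

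This is a convex combination. By Lemma 1, $\|e^+\|_\infty\le\max\{\|e\|_\infty,\ \delta\sqrt n\|e\|_\infty+2\|w\|_\infty\}$. The claim follows by induction. ∎

## C Instability Proofs

### C.1 Periodic weights

**Lemma 4.** Let $n/2\le m<n$ and $\tau>0$. Suppose that $A(0)$ is admissible, and that $A(0)\mathbf 1$ has $m$ entries at least $\tau$ and $n-m$ entries at most $-\tau$. Let $A(k)=\Pi^kA(0)\Pi^{-k}$, where $\Pi$ is the cyclic shift. Take $a\ge4\sqrt n(n+1)/\tau$ and put $a_k=a+hk(2m-n)/n$. Then the unforced $\tanh$ trajectory from $a\mathbf 1$ satisfies

$$\|x(k)-a_k\mathbf 1\|_\infty\le2n+2\qquad\text{whenever}\quad\sum_{j<k}e^{-\tau a_j}\le1 .$$

*Proof.* Assume the bound for all $j<k$. Then

$$\|A(j)x(j)-a_jA(j)\mathbf 1\|_\infty\le\sqrt n(2n+2)\le\tau a_j/2 .$$

With $s(j)=\operatorname{sign}(A(j)\mathbf 1)$, step $j$ therefore equals $hs(j)$ up to an error of $2e^{-\tau a_j}$ per coordinate. The vectors $s(j)-\frac{2m-n}n\mathbf 1$ have entries of modulus at most $2$ and sum to zero over a period. Their partial sums are thus at most $2n$ in the $\ell^\infty$ norm. Adding the errors proves the bound at $k$. ∎

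*Proof of Theorem 1(b) and Proposition 2.* Suppose $n/2\le m<n$ and $\delta>\sqrt{m/n}$. Put $\tau=(\delta\sqrt{n/m}-1)/2\in(0,\frac12)$. Let $y$ have $m$ entries equal to $-\tau$ and the others equal to $\frac12$. Then $\|2y-\mathbf 1\|_2=\delta\sqrt n$, so Lemma 1 gives an admissible $A(0)$ with $A(0)\mathbf 1=-y$, and Lemma 4 applies.

For Theorem 1(b), take $n=2$, $m=1$ and $a=r/\sqrt2$, and pad to the desired width. Here $a_k=a$ and $\tau a=|\Delta|r/2$.

For Proposition 2, take $m=(n+1)/2$. Then $a_k=a+hk/n$, and $\sum_{j\ge0}e^{-\tau a_j}\le1$ when $a$ is large. ∎

### C.2 From paths to trajectories

Let $\gamma>0$. A *$\gamma$-path* is a path $\xi$ in $(0,\infty)^d$ made of finitely many segments. On each segment it has a constant velocity $s\in\{0,\pm1\}^d$, and at every point of that segment

$$\langle s,\xi^2\rangle\le\gamma .\tag{6}$$

**Lemma 5** (Shadowing). Suppose a $\gamma$-path leads from $\xi^*$ to $\lambda\xi^*$ with $\lambda>1$, and $\|\xi\|_2\ge1$ along it. If $2\delta^2-1>\gamma$, then some unforced $\tanh$ block of width $2d$ has a trajectory with $\liminf_k\|x(k)\|_2/k>0$.

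*Proof.* Consider the doubled path $X=(\xi,\xi)$. Write each velocity as $s=(s'+s'')/2$ with sign vectors $s',s''$, and put $S^1=(s',s'')$ and $S^2=(s'',s')$. Then $S^1+S^2=2(s,s)$. For $S\in\{S^1,S^2\}$ we have $\langle S,X^2\rangle=2\langle s,\xi^2\rangle\le\gamma\|X\|_2^2$ on the segment. Hence

$$\sum_{i:S_i=1}X_i^2\le\frac{1+\gamma}2\|X\|_2^2<\delta^2\|X\|_2^2 .$$

By compactness and homogeneity, there is a $\tau>0$ with the following property. For every such pair $X,S$, every $a>0$, and every $x$ with $\|x-aX\|_\infty\le a\tau$,

$$\min_ix_i\ge2a\tau,\qquad\sum_{i:S_i=1}(x_i+2a\tau)^2\le\delta^2\|x\|_2^2 .$$

Set $y_i=-a\tau$ where $S_i=1$, and $y_i=x_i/2$ elsewhere. Lemma 1 gives an admissible layer realizing $y$. That layer moves $x$ by $hS$, up to an error of $2he^{-2a\tau}$ per coordinate.

Start at $a_0(\xi^*,\xi^*)$ and proceed in rounds $j=0,1,\dots$, with scales $a_j=\lambda^ja_0$. In round $j$, take the segments in order. For a segment of duration $T$, apply the pair of moves $S^1,S^2$ exactly $\lfloor a_jT/(2h)\rfloor$ times, at scale $a_j$. The scaled path of round $j$ ends where that of round $j+1$ begins.

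Let the path have $M$ segments and total duration $\bar T$. An unfinished pair contributes an error of at most $1$, and each rounding contributes at most $2$. During round $j$, the $\ell^\infty$ distance from the state to the current scaled segment is therefore at most

$$1+2M(j+1)+2\bar T\sum_{i\le j}a_ie^{-2a_i\tau}.$$

If $a_0$ is large, this is at most $a_j\tau$ for all $j$. By induction, every prescribed move can then be made. Only $O(a_j)$ layers have been used by the end of round $j$, while all coordinates are at least $2a_j\tau$ during that round. The growth is therefore linear. ∎

### C.3 A pump that squares its gain

A *capacitor* of capacitance $C$ has a *charge* $q\ge0$ and a *voltage* $q/C$. For a finite collection of capacitors, a *cycle with supply $U$ and load $L$* is a finite sequence of time intervals with the following properties.

- On each interval, the charges have constant velocities $s_i\in\{0,\pm1\}$, and two switches $\alpha,\omega\in\{0,1\}$ are constant.
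- All charges start and end at zero, and all voltages stay in $[0,L]$.
- At all times,

$$\sum_is_i\frac{q_i}{C_i}+\omega L\le\alpha U .\tag{7}$$

The *intake* of the cycle is the total time with $\alpha=1$. Its *output* is the total time with $\omega=1$. Emptying capacitors with $\alpha=\omega=0$ always satisfies (7).

Put $P_j=2^{2^j}$ and $Q_j=P_j^6/8$, so that $P_{j+1}=P_j^2$ and $Q_{j+1}=8Q_j^2$. *Bank $0$* consists of eight capacitors of capacitance $1$. *Bank $j+1$* is bank $j$ together with one capacitor of capacitance $Q_j$. The largest capacitance in bank $j$ is $P_j^3/8$.

**Lemma 6** (Pump). For every $j\ge0$ and $U>0$, bank $j$ has a cycle with supply $U$, load $2P_jU$, intake $Q_jU$ and output $P_jU/4$.

*Proof.* For $j=0$, charge the eight capacitors to $U$ one at a time, with $(\alpha,\omega)=(1,0)$. Discharge them together to $U/2$ with $(\alpha,\omega)=(0,1)$, and then empty them. This gives load $4U$, intake $8U$ and output $U/2$.

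Given cycles for bank $j$, build one for bank $j+1$ in three stages.

1. Run the cycle of bank $j$ with supply $U$ exactly $8Q_j$ times. Give the new capacitor velocity $\omega$, and replace the switches $(\alpha,\omega)$ by $(\alpha,0)$. Its charge rises to $2Q_jP_jU$. Its voltage thus never exceeds the old load $2P_jU$, so (7) is preserved. The intake is $8Q_j^2U=Q_{j+1}U$.

2. Run the cycle of bank $j$ once with supply $U'=P_jU$. Give the new capacitor velocity $-\alpha$, and replace the switches by $(0,\omega)$. It loses charge $Q_jU'$, so its voltage falls from $2U'$ to $U'$. Hence (7) holds with load $2P_jU'=2P_{j+1}U$. The output is $P_jU'/4=P_{j+1}U/4$.

3. Empty the new capacitor.

All voltages stay in $[0,2P_{j+1}U]$. ∎

### C.4 Assembling an expanding path

We represent a capacitor by two coordinates

$$\Big(\frac1{4C}+q,\ \ \frac1{4C}-q\Big).$$

If $q$ has velocity $s_i$, this pair contributes exactly $s_iq/C$ to the left side of (6). Both coordinates are positive as long as $4Cq<1$. This limits the voltage at which a large bank can operate, so we raise the voltage in stages, reusing the same capacitors each time.

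**Lemma 7.** Let $J\ge1$, $\gamma=2^{-12\cdot2^J}$ and $d=14J+14+2^{15}$. There is a $\gamma$-path in $(0,\infty)^d$ from some $\xi^*$ to $\lambda\xi^*$, with $\lambda>1$, along which $\|\xi\|_2\ge1$.

*Proof.* Let $T=12J$. Let the list $j(1),\dots,j(T)$ consist of twelve copies of $J-1$, then twelve copies of $J-2$, and so on down to $0$. Define $U_0=\gamma=P_J^{-12}$ and $U_t=P_{j(t)}U_{t-1}$. Since $P_{j+1}^{-12}P_j^{12}=P_j^{-12}$, we have

$$U_t\le P_{j(t)}^{-12}\quad(1\le t\le T),\qquad U_T=2^{-12}.\tag{8}$$

The coordinates, and their values at $\xi^*$, are as follows.

- The capacitors of bank $J-1$ use $2(J+7)$ coordinates. They are all empty.
- There are $T$ *batteries* $w_1,\dots,w_T$, each a single coordinate. They are all *full*, meaning $w_t=\sqrt{2U_t}$.
- There are $2^{15}$ *reservoir* coordinates, each equal to $2^{-7}$.

*Refilling a battery.* We prove the following claim by induction on $t$. Suppose the capacitors are empty, batteries $1,\dots,t-1$ are full, and $\sqrt{U_t}\le w_t\le\sqrt{2U_t}$. Then some $\gamma$-path fills battery $t$, restores the capacitors and the earlier batteries, and moves no other coordinate.

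Let $j=j(t)$. Run the cycle of bank $j$ with supply $U_{t-1}$, whose load is $2U_t$. Give $w_t$ velocity $\omega$ until it is full, and velocity $0$ afterwards. If $t\ge2$, give $w_{t-1}$ velocity $-\alpha$. The capacitor coordinates stay positive, because (8) gives

$$4Cq\le8C^2U_t\le P_j^6U_t/8<1 .$$

If $t=1$, then (7) and $w_1^2\le2U_1$ give $\langle s,\xi^2\rangle\le\alpha U_0\le\gamma$.

If $t\ge2$, then by (8) the coordinate $w_{t-1}$ falls by $Q_jU_{t-1}\le\sqrt{U_{t-1}}/8$. It therefore stays above $\sqrt{U_{t-1}}$, and (7) gives $\langle s,\xi^2\rangle\le\alpha(U_{t-1}-w_{t-1}^2)\le0$. After the cycle, refill battery $t-1$ by the induction hypothesis.

Each repetition has the same positive output, so finitely many repetitions fill battery $t$. This proves the claim.

*Raising every coordinate.* Raise one reservoir coordinate by $2^{-8}$ while lowering $w_T$ at the same speed. The first stays below $2^{-6}=\sqrt{U_T}$ and the second stays above it, so (6) holds. Refill battery $T$, and repeat for each reservoir coordinate.

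The reservoir is now strictly above its initial level, and all other coordinates are back at their initial values. The squares of the reservoir coordinates sum to more than $2$. The other squares sum to less than $2$: bank $0$ contributes $1$, the remaining capacitors less than $2^{-8}$, and the batteries at most $4U_T=2^{-10}$.

We may therefore, for a short time, lower all reservoir coordinates and raise all the others. Afterwards, every coordinate strictly exceeds its value at $\xi^*$. Lowering a single coordinate always satisfies (6), so we can finish at $\lambda\xi^*$ for some $\lambda>1$.

Throughout the path, the sixteen coordinates of bank $0$ have squares summing to at least $1$. ∎

*Proof of Theorem 2(b).* Take $c_2=2^{-19}$. If $n<2^{18}$, then $2^{-1/2}+2^{-2^{c_2n}}>1$ and there is nothing to prove.

Otherwise let $J=\lfloor(n-28-2^{16})/28\rfloor$, which is at least $c_2n$. In the notation of Lemma 7, we have $2d\le n$ and $\delta\ge2^{-1/2}+\gamma$, so $2\delta^2-1>\gamma$. Lemmas 5 and 7 give an unforced trajectory of linear growth. Pad it to width $n$, and reach its initial state from $0$ with finitely many forced layers, as in Section A. ∎

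Parts (a) and (b) together give the stated bounds on $\delta_n$.

### C.5 ReLU units, derivatives and quadratic forms

*Proof of Theorem 3(b).* Put $\kappa=(\delta\sqrt n-1)/(2n)>0$. Given a positive vector $\xi$, let $i$ index a smallest entry and let $e_i$ be the corresponding basis vector. Lemma 1 gives an admissible $A$ with $2A\xi=\delta\|\xi\|_2e_i-\xi$. Since $\|\xi\|_2\ge\|\xi\|_1/\sqrt n$ and $\xi_i\le\|\xi\|_1/n$,

$$(A\xi)_i\ge\kappa\|\xi\|_1,\qquad(A\xi)_j=-\xi_j/2\quad(j\ne i).\tag{9}$$

For both activations, take any admissible $A(0)$, $B(0)=\mathbf 1$, $b(0)=0$, and $B(k)=0$ for $k\ge1$.

For ReLU, let all biases vanish and first take $u=1$, so that $x(1)=h\mathbf 1$. For $k\ge1$, choose $A(k)$ by (9) with $\xi=x(k)$. Then $x(k)$ stays positive and $\|x(k+1)\|_1\ge(1+h\kappa)\|x(k)\|_1$. By positive homogeneity, the same weights work for every $u>0$.

For $\tanh$, work at $u=0$ and let $\xi(k)=\partial x(k)/\partial u$. Then $x(1)=0$ and $\xi(1)=h\mathbf 1$. For $k\ge1$, choose $A(k)$ and $i$ by (9) with $\xi=\xi(k)$. Fix $H>0$ with $\tanh'(H)\le\kappa$. Choose $b(k)$ so that pre-activation $i$ is zero, and each other pre-activation is $-H$ if $x_j(k)\ge0$ and $+H$ otherwise.

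Then $\|x(k)\|_\infty\le1$ and $\|b(k)\|_\infty\le H+\sqrt n$ for all $k$. By the chain rule and (9), $\xi(k)$ stays positive and $\|\xi(k+1)\|_1\ge(1+h\kappa/2)\|\xi(k)\|_1$. ∎

*Proof of Proposition 1.* The set of unforced steps is invariant under signed permutations of the coordinates. If some positive definite form were nonincreasing, averaging it over this group would show that $\|x\|_2^2$ is nonincreasing.

Let $\theta=\delta/\sqrt{n-1}$, $x=a(1,\theta,\dots,\theta)$ and $y=a(\frac12,-\tau,\dots,-\tau)$. For a small fixed $\tau>0$ and every $a>0$,

$$\|2y-x\|_2=a\big(\delta+2\tau\sqrt{n-1}\big)\le a\delta\sqrt{1+\delta^2}=\delta\|x\|_2 .$$

By Lemma 1, some admissible layer realizes $y$. As $a\to\infty$, this layer gives

$$\|x^+\|_2^2-\|x\|_2^2=2ha\big(\delta\sqrt{n-1}-1\big)+O(1).$$

The right side is positive for large $a$, which is a contradiction. ∎
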